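# The argument of the Robin parameter in accelerated Schwarz methods for elliptic optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study GMRES acceleration of the two-subdomain Robin–Schwarz algorithm for elliptic optimal control. For parameters whose modulus has the optimized order, we determine the worst-case iteration count up to constants, and find that its exponent in the mesh size depends on the argument of the parameter. The optimized complex parameter gives an exponent that varies with the control cost and is strictly worse than the one given by its modulus. This is proved for half-planes, with and without overlap, and for non-overlapping finite elements on polygons cut at right angles. For half-planes, we also characterize the admissible parameters of best order, and compute the asymptotically optimal over-relaxation for the real parameter.

## 1 Introduction

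Let $\Omega\subset\mathbb R^2$ be open, $f,z\in L^2(\Omega)$ and $\nu>0$. We minimize $\|y-z\|^2+\nu\|u\|^2$ over $u\in L^2(\Omega)$, where $y\in H_0^1(\Omega)$ solves $-\Delta y=f+u$. If $p$ is the adjoint state and $\sigma=\nu^{-1/2}$, Benamou's unknown $w=y+i\sigma p$ satisfies

$$-\Delta w-i\sigma w=f-i\sigma z. \tag{1}$$

Take two subdomains $\Omega_j$, with interfaces $\Gamma_j$ and outward normals $n_j$. The algorithm of [3, 4] computes solutions $w_j^n$ of (1) in $\Omega_j$ such that

$$\begin{aligned}(\partial_{n_1}+\ell)w_1^n&=\lambda^{n-1}\ \text{ on }\Gamma_1,&\qquad \mu^n&=(\partial_{n_2}+\ell)w_1^n|_{\Gamma_2},\\ (\partial_{n_2}+\ell)w_2^n&=\mu^{n}\ \text{ on }\Gamma_2,& \lambda^n&=(\partial_{n_1}+\ell)w_2^n|_{\Gamma_1}.\end{aligned} \tag{2}$$

The parameter lies in the sector of [7], to which we add its two edges:

$$\mathcal A=\{\ell=|\ell|e^{-i\phi}\neq0:\ 0\le\phi\le\pi/4\}.$$

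The transmission conditions couple $y$ and $p$ exactly when $\phi\ne0$.

One sweep of (2) reads $\lambda^n=T\lambda^{n-1}+b$. For two half-planes with overlap $L$, the operator $T$ is the Fourier multiplier $\delta(\ell,k)^2$, where

$$\delta(\ell,k)=e^{-\omega(k)L}\,\frac{\omega(k)-\ell}{\omega(k)+\ell},\qquad \omega(k)=\sqrt{k^2-i\sigma}\in\mathcal A.$$

We let it act on $L^2(k_{\min},k_{\max})$, with $k_{\min}\ge0$ fixed and $k_{\max}=\pi/h$. We put $\omega_{\max}=\omega(k_{\max})$ and

$$\omega_{\min}=\omega(k_{\min})=|\omega_{\min}|e^{-i\theta},\qquad \theta=\tfrac12\arctan\frac1{\sqrt\nu\,k_{\min}^2}\in\ ]0,\pi/4].$$

Delourme, Halpern and Nguyen [7] minimized $\max_k|\delta|$. The minimum is $1-O(h^\alpha)$, and their parameters can be written

$$\begin{aligned}L=0:&\quad \alpha=\tfrac12,\quad \ell^*=\sqrt{\omega_{\min}\omega_{\max}},\\ L=h:&\quad \alpha=\tfrac13,\quad \ell^*=\Big(\frac{|\omega_{\min}|^2\cos(\theta/2)}{2h}\Big)^{1/3}e^{-i\theta/2}.\end{aligned} \tag{3}$$

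For $L=h$, this is the leading term of the minimizer, and we take it as the definition of $\ell^*$.

It is pointed out in [7] that the first formula is the one known for real equations. The spectra, however, differ. Since $\delta(\ell^*,k_{\min})=-\delta(\ell^*,k_{\max})$, the spectrum of $T$ is a closed loop, which collapses to a segment in the real case. The spectral radius does not see this difference, but an accelerated iteration may.

The objective of this paper is to decide whether $\ell^*$ remains optimal, at least in order of magnitude, once (2) is accelerated. Let $N$ be the number of GMRES steps for $(I-T)\lambda=b$ needed to halve every residual:

$$N=\min\Big\{n:\ \sup_{\|r\|=1}\ \min_{\deg P\le n,\ P(1)=1}\|P(T)r\|\le\tfrac12\Big\}.$$

The count for the tolerance $2^{-j}$ lies between $N$ and $jN$. Krylov methods are usually expected to gain a square root, as observed in [10], which would give $N\asymp h^{-\alpha/2}$. For fixed $\nu$ and $h\to0$, we prove instead that

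$$N(\ell^*)\asymp h^{-\alpha\pi/(2\pi-\theta)},\qquad\text{whereas}\qquad N(|\ell^*|)\asymp h^{-\alpha/2}. \tag{4}$$

Thus the optimized coupling, which improves the plain iteration by a bounded factor, costs a power of $h$ under GMRES. Section 3 proves (4) and finds all parameters of best order in $\mathcal A$. Section 4 treats non-overlapping finite elements, for which $T$ need not be normal. Section 5 shows that with over-relaxation by a real factor, $\ell^*$ loses the whole square root.

The min-max problem of [7] was developed further in [6]. Coupled, uncoupled, two-sided and Ventcel conditions for the control problem were optimized in [19], and complex diffusion with many subdomains was treated in [8]. These works optimize the unaccelerated convergence factor. Whether Krylov acceleration changes the best parameter was examined for the Stokes–Darcy coupling in [12].

Our tools come from approximation theory. Markov inequalities at corners go back to Szegő [18], and conformal maps and Faber polynomials are standard for GMRES [2, 9]. See [16, Section 6.3] for recent results on how the shape of a spectrum limits acceleration. To our knowledge, the dependence of the Schwarz exponent on $\arg\ell$, and the resulting non-optimality of $\ell^*$, are new.

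Throughout, $c$ and $C$ are positive constants, and $a\asymp b$ means $cb\le a\le Cb$.

## 2 General results on the iteration count

For $\phi\in[0,\pi/4]$, consider the circular arc

$$\gamma=\Big\{\frac{te^{i\phi}-1}{te^{i\phi}+1}:\ 0\le t\le\infty\Big\},$$

and let $D$ be the closed convex lens bounded by $\gamma$ and $-\gamma$. For $\phi=0$ it is $[-1,1]$. Its corners $\pm1$ have exterior angle $\beta\pi$, where

$$\beta=2-2\phi/\pi\in[3/2,2].$$

Let $T=R_2R_1$, with $R_1,R_2$ bounded operators on a complex Hilbert space, and set $\mathcal R=\begin{pmatrix}0&R_2\\R_1&0\end{pmatrix}$. Given $M\ge1$ and $\varepsilon>0$, we make three assumptions.

- **(H1)** The numerical range of $\mathcal R$ lies within distance $M\varepsilon$ of $D$.
- **(H2)** For every $x\in\gamma$, there is a unit vector $e$ with $\|(R_j-x)^*e\|\le M\varepsilon$ for $j=1,2$.
- **(H3)** $\|R_j\|\le1-\varepsilon/M$ for $j=1,2$.

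**Theorem 1** *Assume (H1)–(H3). Assume also that either $R_1=R_2$ is normal, or $\phi\le\phi_0<\pi/4$. Then, for $\varepsilon$ sufficiently small,*

$$N\asymp\varepsilon^{-1/\beta}.$$

*The constants and the threshold on $\varepsilon$ depend only on $M$ and, in the second case, on $\phi_0$.*

We use four known results.

- **(a)** For a bounded operator $A$ and a polynomial $Q$, the norm $\|Q(A)\|$ is at most $1+\sqrt2$ times the supremum of $|Q|$ on the numerical range of $A$ [5].
- **(b)** Let $\Phi$ be the exterior conformal map of a convex compact set $E$. The Faber polynomial $F_n$, which is the polynomial part of $\Phi^n$, satisfies $|F_n|\le2$ on $E$ [15]. By the maximum principle, $|F_n-\Phi^n|\le3$ outside $E$.
- **(c)** If $T$ is normal and $I-T$ is invertible, the sup-min in the definition of $N$ equals $\min_P\|P(T)\|$. This is proved for matrices in [13], and passes to operators by approximating the spectrum with finite sets.
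- **(d)** Given finitely many unit vectors $e_j$ and numbers $t_j\ge0$ with $\sum t_j^2=1$, some unit vector $r$ satisfies $|\langle r,e_j\rangle|\ge t_j$ for all $j$. This is Ball's complex plank theorem [1].

The Kármán–Trefftz map $\Psi$, defined by

$$\frac{\Psi(\zeta)-1}{\Psi(\zeta)+1}=\Big(\frac{\zeta-1}{\zeta+1}\Big)^\beta,$$

sends $\{|\zeta|>1\}$ conformally onto the exterior of $D$. It is odd, fixes $1$, and sends the upper unit semicircle onto $\gamma$. We write $D_t=D\cup\Psi(\{1<|\zeta|\le1+t\})$. The constants in the next two lemmas are absolute.

**Lemma 1** *For $1\le|\zeta|\le3$, we have $|\Psi'(\zeta)|\asymp|\zeta^2-1|^{\beta-1}$. For $0<t\le1$, the set $D_t$ contains the $ct^\beta$-neighbourhood of $D$.*

*Proof.* By symmetry, let $\operatorname{Re}\zeta\ge0$. Then $v=(\zeta-1)/(\zeta+1)$ lies in the closed right half of the unit disc, and

$$\Psi'(\zeta)=\beta v^{\beta-1}\Big(\frac{1-v}{1-v^\beta}\Big)^2.$$

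The last factor is continuous and nonzero on a compact set of pairs $(v,\beta)$, which proves the first claim.

Join a point outside $D_t$ to its nearest point in $D$ by a segment. The preimage of the segment crosses the annulus $1+t/2\le|\zeta|\le1+t$, where $|\Psi'|\ge ct^{\beta-1}$. The segment therefore has length at least $ct^\beta$. ∎

For non-normal operators we need a Markov inequality that allows the polynomial to grow away from the corners.

**Lemma 2** *Let $Q$ be an even polynomial of degree at most $2n$, with $n\ge1$. Set*

$$W(\zeta)=1+n(1-\zeta^{-2}),\qquad G=(Q\circ\Psi)\,W^{1-\beta},\qquad B=\max_{|\zeta|=1}|G(\zeta)|.$$

*Then $B\le\max_D|Q|$, and*

$$|Q'|\le Cn^\beta B\quad\text{on }D_{1/n}. \tag{5}$$

*Moreover, there is an absolute integer $J$ such that the points $\zeta_j=e^{i\pi j/(Jn)}$, $0\le j\le Jn$, satisfy $\max_j|G(\zeta_j)|\ge B/2$.*

*Proof.* For $|\zeta|\ge1$ we have $\operatorname{Re}W\ge1$. This gives the bound on $B$, and shows that $|W|\asymp1+n|\zeta^2-1|$ for $1\le|\zeta|\le3$. The maximum principle applied to $\zeta^{-2n}G$ yields

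$$|Q(\Psi(\zeta))|\le B|\zeta|^{2n}|W(\zeta)|^{\beta-1}.$$

On $|\zeta|=1+1/n$ we have $n|\zeta^2-1|\ge2$. Cauchy's estimate on discs of radius $1/(2n)$ gives there

$$|Q'(\Psi(\zeta))|\,|\Psi'(\zeta)|\le CnB\,(n|\zeta^2-1|)^{\beta-1}.$$

By Lemma 1, (5) holds on the boundary of $D_{1/n}$, hence inside.

On the unit circle, (5) and Lemma 1 imply $|(Q\circ\Psi)'|\le CnB|W|^{\beta-1}$. As $|W'|=2n$ there, we get $|G'|\le CnB$. Since $G$ is even, the last claim follows for $J$ large enough. ∎

*Proof of Theorem 1.* We begin with the upper bound. The numerical range of $\mathcal R$ lies in the convex set

$$E=\{x:\ \operatorname{dist}(x,D)\le M\varepsilon,\ |x|\le1-\varepsilon/M\}.$$

Let $\mathcal G=\log|\Phi|$ be its Green function. By Lemma 1, $E\subset D_t$ with $t=C\varepsilon^{1/\beta}$, and $x_*=\Psi((1+t)^2)$ lies in $]1,1+C\varepsilon]$. Comparison with the Green function of $D_t$ gives $\mathcal G(x_*)\ge\log(1+t)$. Harnack's inequality in the half-plane $\operatorname{Re}x>1-\varepsilon/M$ then gives

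$$\mathcal G(1)\ge\frac{\varepsilon/M}{x_*-1+\varepsilon/M}\,\mathcal G(x_*)\ge c\varepsilon^{1/\beta}.$$

Since $E=-E$, the polynomial $F_{2n}$ is even, and we may define $P$ by $P(x^2)=F_{2n}(x)/F_{2n}(1)$. The operator $P(T)$ is a diagonal block of $P(\mathcal R^2)$. By (a) and (b),

$$\|P(T)\|\le\frac{2(1+\sqrt2)}{e^{2n\mathcal G(1)}-3}\le\frac12\qquad\text{for }n\ge C\varepsilon^{-1/\beta}.$$

For the lower bound, we show that $N>n$ whenever $n^\beta\varepsilon\le c_0$, with $c_0$ small. The $M\varepsilon$-neighbourhood of $D$ is then a convex subset of $D_{1/n}$. Let $\deg P\le n$, $P(1)=1$ and $Q(x)=P(x^2)$.

Suppose first that $R_1=R_2$ is normal. By (H2), every point of $\gamma$ is within $M\varepsilon$ of its spectrum. Hence (5) gives

$$\max_D|Q|=\max_\gamma|Q|\le\|P(T)\|+Cc_0\max_D|Q|.$$

Since $Q(1)=1$, we obtain $\|P(T)\|\ge3/4$ for small $c_0$, and (c) concludes.

Suppose now that $\phi\le\phi_0<\pi/4$. We must find one residual that is bad for all $P$. Let $x_j=\Psi(\zeta_j)$, so that $x_0=1$, and let $e_j$ be the corresponding vector in (H2). Put

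$$t_0=\sqrt3/2,\qquad t_j=c_1|W(\zeta_j)|^{1-\beta}\quad(1\le j\le Jn),$$

with $c_1$ chosen so that $\sum t_j^2=1$. We have $|W(\zeta_j)|\ge c(1+\min(j,Jn-j))$ and $2(\beta-1)\ge2-4\phi_0/\pi>1$. Thus $c_1$ is bounded below in terms of $\phi_0$. Also $c_1=t_{Jn}\le t_0$. Let $r$ be given by (d). It does not depend on $P$.

With $Q_j(x)=(Q(x)-Q(x_j))/(x-x_j)$, we have

$$\begin{aligned}\langle P(T)r,e_j\rangle&=\big\langle Q(\mathcal R)(r,0),(e_j,e_j)\big\rangle\\&=Q(x_j)\langle r,e_j\rangle+\big\langle Q_j(\mathcal R)(r,0),(\mathcal R-x_j)^*(e_j,e_j)\big\rangle.\end{aligned}$$

By (H1), (5) and (a), $\|Q_j(\mathcal R)\|\le Cn^\beta B$. Therefore

$$\|P(T)r\|\ge t_j|Q(x_j)|-Cc_0B\qquad(0\le j\le Jn). \tag{6}$$

Assume that $\|P(T)r\|\le1/2$. Choosing $j$ with $|G(\zeta_j)|\ge B/2$ gives $(c_1/2-Cc_0)B\le1/2$, so $B\le2/c_1$ for small $c_0$. Choosing $j=0$ in (6) then gives $1/2\ge\sqrt3/2-2Cc_0/c_1$, which is false for small $c_0$. ∎

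The polynomial used for the upper bound has real coefficients. The theorem therefore also holds when GMRES is run in real arithmetic on the state–adjoint pair.

## 3 Characterization of the best parameters for two half-planes

Here $(L,\alpha)$ is either pair in (3), $\varepsilon=h^\alpha$, and $h$ is sufficiently small. Constants may depend on $\nu$ and $k_{\min}$.

**Theorem 2** *If $\ell=|\ell|e^{-i\phi}\in\mathcal A$ and $|\ell|\asymp h^{-\alpha}$, then, uniformly in $\phi$,*

$$N(\ell)\asymp h^{-\frac{\alpha\pi}{2(\pi-\phi)}}. \tag{7}$$

*In particular, (4) holds.*

**Theorem 3** *Every $\ell\in\mathcal A$ satisfies $N(\ell)\ge ch^{-\alpha/2}$. A family $\ell_h\in\mathcal A$ satisfies $N(\ell_h)=O(h^{-\alpha/2})$ if and only if*

$$|\ell_h|\asymp h^{-\alpha}\qquad\text{and}\qquad\arg\ell_h=O(1/|\log h|).$$

Both proofs use the following estimate. Note that $s=|\omega(k)|$ runs over an interval $[s_0,s_1]$, with $s_0=|\omega_{\min}|$ and $s_1\sim\pi/h$.

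**Lemma 3** *Let $F(s)=\min(s/|\ell|,|\ell|/s)+sL$. Uniformly in $\ell\in\mathcal A$ and $k\in[k_{\min},k_{\max}]$,*

$$cF(|\omega|)\le1-|\delta|^2\le|1-\delta^2|\le CF(|\omega|).$$

*Proof.* For $d=(\omega-\ell)/(\omega+\ell)$, we have

$$1-|d|^2=\frac{4\operatorname{Re}(\omega\bar\ell)}{|\omega+\ell|^2},\qquad1-d^2=\frac{4\omega\ell}{(\omega+\ell)^2}.$$

Both have modulus comparable to $\min(s/|\ell|,|\ell|/s)$, because $|\arg(\omega/\ell)|\le\pi/4$. Since $sL$ is bounded, both $1-|e^{-2\omega L}|$ and $|1-e^{-2\omega L}|$ are comparable to $sL$. The claim follows from $\delta^2=e^{-2\omega L}d^2$. ∎

*Proof of Theorem 2.* We apply Theorem 1 with $R_1=R_2$ the multiplication by $\delta$. The function

$$m(k)=\frac{k-\ell}{k+\ell},\qquad0\le k\le\infty,$$

parametrizes $\gamma$, and $|m'|\le2/|\ell|$. Since $|\omega(k)-k|\le\sqrt\sigma$,

$$|\delta(\ell,k)-e^{-kL}m(k)|\le\sqrt\sigma\,(2/|\ell|+L)\le C\varepsilon. \tag{8}$$

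The operator $\mathcal R$ is normal with spectrum $\{\pm\delta(\ell,k)\}$, and $\pm e^{-kL}m(k)\in D$. This proves (H1).

For $k_{\min}\le k\le\varepsilon^{-2}$, we have $k\le k_{\max}$ and $kL\le\varepsilon$, so $|\delta-m(k)|\le C\varepsilon$. The two remaining pieces of $\gamma$ have diameter $O(\varepsilon)$, because $|m(k)+1|\le2k/|\ell|$ and $|m(k)-1|\le2|\ell|/k$. This proves (H2).

Finally, $F\ge c\varepsilon$ on $[s_0,s_1]$. This is immediate for $L=0$, and for $L=h$ it follows from $|\ell|/s+sh\ge2\sqrt{|\ell|h}$. Lemma 3 gives (H3), and (7) follows.

For $\ell^*$, we have $\phi=\theta/2+O(h^2)$ if $L=0$, and $\phi=\theta/2$ if $L=h$. For $|\ell^*|$, we have $\phi=0$. This gives (4). ∎

*Proof of Theorem 3.* The spectrum $\Sigma$ of $T$ is connected, so its capacity is at least a quarter of its diameter. Pommerenke's inequality [17] gives, for $\deg P\le n$,

$$\max_\Sigma|P'|\le\frac{en^2}{2\operatorname{cap}\Sigma}\max_\Sigma|P|\le\frac{2en^2}{\operatorname{diam}\Sigma}\max_\Sigma|P|.$$

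We iterate this bound and expand $P$ at the point of $\Sigma$ nearest to $1$:

$$|P(1)|\le\exp\Big(\frac{2en^2\operatorname{dist}(1,\Sigma)}{\operatorname{diam}\Sigma}\Big)\max_\Sigma|P|.$$

By (c), $N^2\ge c\operatorname{diam}\Sigma/\operatorname{dist}(1,\Sigma)$. Together with $N\ge1$ and Lemma 3, this gives $N^2\ge c\max F/\min F$.

Let $\kappa=\max(|\ell|\varepsilon,1/(|\ell|\varepsilon))\ge1$. We estimate the ratio in each case.

- If $L=0$ and $|\ell|\notin[s_0,s_1]$, it equals $s_1/s_0\asymp1/h$.
- If $L=0$ and $|\ell|\in[s_0,s_1]$, then $\max F=1$ and $\min F\asymp\varepsilon/\kappa$.
- If $L=h$, then $\max F\ge\pi$. When $|\ell|\varepsilon\ge1$, we have $F(s_0)\le C(\varepsilon/\kappa+h)$. Otherwise, $s=\max(s_0,\sqrt{|\ell|/h})$ gives $F(s)\le C(\varepsilon/\sqrt\kappa+h)$.

In all cases,

$$N^2\ge c\min(\sqrt\kappa/\varepsilon,\ 1/h).$$

This proves the first claim, and shows that $N=O(\varepsilon^{-1/2})$ forces $\kappa$ to be bounded. For bounded $\kappa$, (7) reads $N\asymp\varepsilon^{-1/2}\varepsilon^{-\phi/(2\pi-2\phi)}$. The last factor is bounded exactly when $\phi|\log h|$ is. ∎

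The same mechanism operates for the real Helmholtz equation. Consider the Dirichlet waveguide $\mathbb R\times]0,\pi[$, with $L=0$ and a fixed non-integer wavenumber $k_0>0$. Then $k$ runs over the integers in $[1,\pi/h]$, and $\omega(k)=\sqrt{k^2-k_0^2}$ is positive or negative imaginary. The optimized Robin parameter of [11] has $|\ell|\asymp h^{-1/2}$ and, in our sign convention, $\phi=\pi/4$.

**Corollary 1** *In this waveguide, (7) holds with $\alpha=1/2$ for $|\ell|\asymp h^{-1/2}$ and each fixed $\phi\in\ ]0,\pi/4]$. Thus $\phi=\pi/4$ gives $N\asymp h^{-1/3}$, and every smaller fixed positive angle gives a better order.*

*Proof.* We have $|\omega-k|\le k_0$, $c\le|\omega|\le C/h$ and $|\arg(\omega/\ell)|\le\pi/2-\phi$. Hence Lemma 3 and the $O(\varepsilon)$ bound in (8) remain valid, with constants depending on $k_0$ and $\phi$. Restricting $k$ to integers preserves (H2), since $|m'|\le C\varepsilon$. ∎

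## 4 Finite elements in the non-overlapping case

Let $\Omega$ be a bounded Lipschitz polygon, cut into two Lipschitz polygons by $\Gamma=\{0\}\times]0,H[$. We assume that $\Omega$ coincides with $\mathbb R\times]0,H[$ near $\overline\Gamma$. We use continuous piecewise linear elements on shape-regular, quasi-uniform meshes fitted to $\Gamma$. No symmetry of the subdomains or the mesh is required.

Let $X_h\subset L^2(\Gamma)$ be the space of discrete traces, and set

$$a_j(w,v)=\int_{\Omega_j}\nabla w\cdot\nabla\bar v-i\sigma w\bar v.$$

The discrete Dirichlet-to-Neumann map $S_j$ on $X_h$ is defined by $\langle S_j\xi,v|_\Gamma\rangle=a_j(w,v)$ for all discrete $v$, where $w$ is the discrete homogeneous solution with trace $\xi$. In the variational form of (2), a subdomain that receives $\lambda$ transmits $2\ell w|_\Gamma-\lambda$. Thus

$$T=R_2R_1,\qquad R_j=(S_j-\ell)(S_j+\ell)^{-1}.$$

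**Theorem 4** *If $|\ell|\asymp h^{-1/2}$ and $0\le\phi\le\phi_0<\pi/4$, then, for small $h$ and uniformly in $\phi$,*

$$N(\ell)\asymp h^{-\frac{\pi}{4(\pi-\phi)}}.$$

*In particular, (4) holds for this discretization, with $\alpha=1/2$.*

The proof compares both $R_j$ with one normal operator. Let $\Lambda_0=(-\partial_{x_2}^2)^{1/2}$ on $\Gamma$, with Dirichlet conditions. Extend $R_j$ to an operator $\widetilde R_j$ on $L^2(\Gamma)$ by the identity on $X_h^\perp$.

**Lemma 4** *For $\ell\in\mathcal A$, we have $\|\widetilde R_j-m(\Lambda_0)\|\le C(|\ell|h+1/|\ell|)$.*

*Proof.* We first show that the continuous Dirichlet-to-Neumann map $\Lambda_j$ differs from $\Lambda_0$ by a bounded operator on $L^2(\Gamma)$. Set $\mathcal E\xi=\chi(|x_1|)e^{-|x_1|\Lambda_0}\xi$, where the smooth cut-off $\chi$ equals $1$ near $0$ and confines $\mathcal E\xi$ to the straight part of $\Omega_j$. Both $\mathcal E$ and $\Delta\mathcal E$ are bounded from $L^2(\Gamma)$ to $L^2(\Omega_j)$.

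The homogeneous solution with trace $\xi$ is therefore $w=\mathcal E\xi+v$, with $v\in H_0^1(\Omega_j)$ and $\|v\|_{H^{3/2}}\le C\|\xi\|$, by Dirichlet regularity on polygons [14]. For finite sine sums $\xi$ and $\eta$, Green's formula gives

$$\langle\Lambda_j\xi,\eta\rangle=a_j(w,\mathcal E\eta)=\langle\Lambda_0\xi,\eta\rangle-\int_{\Omega_j}w\,\big(\overline{\Delta\mathcal E\eta}+i\sigma\overline{\mathcal E\eta}\big).$$

The integral is at most $C\|\xi\|\|\eta\|$ in modulus, as claimed.

Since $\|\mathcal E\xi\|_{H^{3/2}}\le C\|\Lambda_0\xi\|$ and $a_j$ is coercive, it follows that $\|w\|_{H^{3/2}}\le C\|\Lambda_j\xi\|$. Thus the problem with Neumann data in $L^2(\Gamma)$ has Galerkin error $O(h^{1/2})$ in $H^1$, and so does its adjoint. If $\Pi_h$ is the orthogonal projection onto $X_h$, the Aubin–Nitsche argument yields

$$\|\Lambda_j^{-1}-S_j^{-1}\Pi_h\|\le Ch. \tag{9}$$

Next, observe that

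$$\operatorname{Re}\big(\bar\ell\,a_j(w,w)\big)=|\ell|\big(\cos\phi\,\|\nabla w\|^2+\sigma\sin\phi\,\|w\|^2\big)\ge0. \tag{10}$$

Hence $I+\ell\Lambda_j^{-1}$ and $I+\ell S_j^{-1}\Pi_h$ have inverses of norm at most $1$. Likewise, $\Lambda_j+\ell$ and $\Lambda_0+\ell$ have inverses of norm at most $1/|\ell|$. We have

$$\begin{aligned}\widetilde R_j&=2(I+\ell S_j^{-1}\Pi_h)^{-1}-I,\\ m(\Lambda_j)&=2(I+\ell\Lambda_j^{-1})^{-1}-I=I-2\ell(\Lambda_j+\ell)^{-1}.\end{aligned}$$

The resolvent identity now gives $\|\widetilde R_j-m(\Lambda_j)\|\le C|\ell|h$ by (9), and $\|m(\Lambda_j)-m(\Lambda_0)\|\le C/|\ell|$. ∎

*Proof of Theorem 4.* Let $\varepsilon=h^{1/2}$, and write the bound of Lemma 4 as $C_1\varepsilon$. Then $\mathcal R$ is a compression of an operator within $C_1\varepsilon$ of a normal operator with spectrum in $D$. This proves (H1).

Let $e_k$ be the normalized eigenfunction of $\Lambda_0$ with eigenvalue $k\in\{\pi/H,2\pi/H,\dots\}$. We have $\|(\widetilde R_j-m(k))^*e_k\|\le C_1\varepsilon$. Projecting onto $X_h^\perp$ and $X_h$ gives

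$$|1-m(k)|\,\|(I-\Pi_h)e_k\|\le C_1\varepsilon,\qquad\|(R_j-m(k))^*\Pi_he_k\|\le C_1\varepsilon.$$

If $|1-m(k)|\ge2C_1\varepsilon$, then $\|\Pi_he_k\|\ge1/2$. The points $m(k)$ with this property are $C\varepsilon$-dense in $\gamma$, because $|m'|\le C\varepsilon$. Normalizing $\Pi_he_k$ proves (H2).

Finally, let $\lambda=(S_j+\ell)\xi$, and let $w$ be the discrete homogeneous solution with trace $\xi$. By (10),

$$\|\lambda\|^2-\|R_j\lambda\|^2=4\operatorname{Re}\big(\bar\ell\,a_j(w,w)\big)\ge c|\ell|\,\|\nabla w\|^2.$$

The trace and Poincaré inequalities give $\|\xi\|\le C\|\nabla w\|$. Extending $\eta\in X_h$ by zero nodal values gives a function of $H^1$ norm at most $Ch^{-1/2}\|\eta\|$, so $\|S_j\xi\|\le Ch^{-1/2}\|\nabla w\|$. Therefore $\|\lambda\|^2\le Ch^{-1}\|\nabla w\|^2$. Since $|\ell|h\asymp\varepsilon$, (H3) follows, and Theorem 1 applies. ∎

## 5 Asymptotics of the optimal over-relaxation

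We return to the half-planes and relax both updates in (2) by a real factor $\tau$:

$$\mu^n=(1-\tau)\mu^{n-1}+\tau(\partial_{n_2}+\ell)w_1^n,\qquad\lambda^n=(1-\tau)\lambda^{n-1}+\tau(\partial_{n_1}+\ell)w_2^n.$$

At frequency $k$, the eigenvalues of this iteration are the squares of the roots of

$$s^2-\tau\delta(\ell,k)s+\tau-1=0. \tag{11}$$

Let $e^{-\rho(\ell,\tau)}$ be the largest modulus of these roots over $k\in[k_{\min},k_{\max}]$. For $\tau=1$, this is the quantity minimized in [7].

**Theorem 5** *In both cases of (3), as $h\to0$,*

$$\sup_{\tau\in\mathbb R}\rho(\ell^*,\tau)\asymp h^\alpha. \tag{12}$$

*Set $\eta=2|\omega_{\min}|/|\ell^*|$, $c_\theta=\cos^{2/3}(\theta/2)$ and $s_\theta=\sin^{2/3}(\theta/2)$. For the real parameter $|\ell^*|$,*

$$\sup_{\tau\in\mathbb R}\rho(|\ell^*|,\tau)\sim\rho(|\ell^*|,\tau^*)\sim\sqrt{2\eta}\,(c_\theta-s_\theta)^{3/2}\asymp h^{\alpha/2}, \tag{13}$$

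*where*

$$\tau^*=\frac2{1+a^*},\qquad a^*=\frac{\sqrt{2\eta}}{(c_\theta+s_\theta)\sqrt{c_\theta-s_\theta}}.$$

*Proof.* We use the classical ellipse criterion for over-relaxation [20, Chapter 6]. Convergence requires $0<\tau<2$, so write $\tau=2/(1+a)$ with $a>0$. Equation (11) becomes $2\delta=(1+a)s+(1-a)/s$. For $\rho>0$, both roots have modulus at most $e^{-\rho}$ if and only if

$$A_1=\cosh\rho-a\sinh\rho,\qquad A_2=a\cosh\rho-\sinh\rho$$

are nonnegative and $\delta$ lies in the filled ellipse centred at $0$ with horizontal and vertical semi-axes $A_1$ and $A_2$. Note that

$$A_1\cosh\rho+A_2\sinh\rho=1. \tag{14}$$

For $\ell=\ell^*$, we apply (8) at $k=k_{\min}$ and at $k=|\ell^*|$. This gives $A_1\ge1-Ch^\alpha$ and $A_2\ge\tan(\theta/4)-o(1)$. By (14), $\rho\le(1-A_1)/A_2\le Ch^\alpha$. The choice $\tau=1$ attains this order, which proves (12).

Now let $\ell=|\ell^*|$. Then $\delta(\ell,k_{\min})=-1+\eta e^{-i\theta}+O(\eta^2)$. We claim that, uniformly in $k$,

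$$|\operatorname{Re}\delta|\le1-\eta\cos\theta+O(\eta^2),\qquad|\operatorname{Im}\delta|\le\eta\sin\theta+O(\eta^2). \tag{15}$$

The second bound follows from $\operatorname{Im}\frac{\omega-\ell}{\omega+\ell}=\frac{2\ell\operatorname{Im}\omega}{|\omega+\ell|^2}$, since $|\operatorname{Im}\omega|$ decreases with $k$ and $L=O(\eta^3)$. For the first, let $t=\operatorname{Re}\omega\ge|\omega_{\min}|\cos\theta$. Expanding in $\operatorname{Im}\omega$ gives

$$\operatorname{Re}\delta=e^{-tL}\frac{t-\ell}{t+\ell}+O(\eta^2).$$

This settles the case $t\le\ell$. For $t\ge\ell$, the main term is at most $\exp(-tL-2\ell/t)$. If $L=0$, then $2\ell/t\ge2\ell/|\omega_{\max}|=\eta$. If $L=h$, then (3) gives

$$th+2\ell/t\ge2\sqrt{2\ell h}=\eta\sqrt{\cos(\theta/2)}\ge\eta\cos\theta.$$

This proves (15).

To bound $\rho$ from above, let $X$ and $Y$ be the absolute values of the real and imaginary parts of $\delta(\ell,k_{\min})$. An ellipse containing this point has $A_1\ge X(1+Y^2/(2A_2^2))$. By (14) and the arithmetic–geometric mean inequality,

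$$2\Big(\frac1X-1\Big)\ge\rho^2+2A_2\rho+\frac{Y^2}{A_2^2}\ge\rho^2+3(\rho Y)^{2/3}.$$

Hence $\rho\le(q_*+o(1))\sqrt\eta$, where $q_*$ is the unique positive root of

$$q^2+3(q\sin\theta)^{2/3}=2\cos\theta.$$

Using $c_\theta^3-s_\theta^3=\cos\theta$ and $4c_\theta^3s_\theta^3=\sin^2\theta$, one checks that $q_*^2=2(c_\theta-s_\theta)^3$.

It remains to show that $\tau^*$ attains this rate. Put $b_*=(\sin^2\theta/q_*)^{1/3}$. Then $b_*q_*=2c_\theta s_\theta(c_\theta-s_\theta)$, and $c_\theta^3+s_\theta^3=1$ gives $a^*=(b_*+q_*)\sqrt\eta$. Fix $0<q<q_*$, and take $a=a^*$, $\rho=q\sqrt\eta$ and $b=b_*+q_*-q>b_*$. Then

$$A_1=1-\eta(q^2/2+bq)+o(\eta),\qquad A_2=(b+o(1))\sqrt\eta.$$

By (15), for every $k$,

$$\frac{(\operatorname{Re}\delta)^2}{A_1^2}+\frac{(\operatorname{Im}\delta)^2}{A_2^2}\le1+\eta\Big((b_*+q_*)^2-b^2+\frac{\sin^2\theta}{b^2}-2\cos\theta\Big)+o(\eta).$$

The bracket vanishes at $b=b_*$ and is strictly decreasing in $b$. Thus $\rho(|\ell^*|,\tau^*)\ge q\sqrt\eta$ for small $h$. Letting $q\to q_*$ proves (13). ∎

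## 6 Illustration

The test case of [7] has $\nu=k_{\min}=1$, so $\theta=\pi/8$. For these values, the table gives the order of $1/\rho$ for the stationary methods and of $N$ for GMRES, in the half-plane model.

| Method | $L=0$, $\ell^*$ | $L=0$, $\lvert\ell^*\rvert$ | $L=h$, $\ell^*$ | $L=h$, $\lvert\ell^*\rvert$ |
|---|---|---|---|---|
| Algorithm (2) | $h^{-1/2}$ | $h^{-1/2}$ | $h^{-1/3}$ | $h^{-1/3}$ |
| Best real over-relaxation | $h^{-1/2}$ | $h^{-1/4}$ | $h^{-1/3}$ | $h^{-1/6}$ |
| GMRES | $h^{-4/15}$ | $h^{-1/4}$ | $h^{-8/45}$ | $h^{-1/6}$ |

For smaller fixed $\nu$, the GMRES exponents of $\ell^*$ increase towards $2/7$ and $4/21$. With overlap, the over-relaxed real parameter has convergence factor $1-O(h^{1/6})$. This is of better order than the factor $1-O(h^{1/5})$ of the unaccelerated two-sided Robin and one-sided Ventcel conditions in [8].

These comparisons are asymptotic, and we report no computations. The gaps between the GMRES exponents are small, so the constants may decide the comparison on moderate meshes.
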